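\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,microtype,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\DeltaK}{\Delta_K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\AReg}{\overline{\operatorname{Reg}}}
\newcommand{\UCal}{\operatorname{UCal}}
\newcommand{\PUCal}{\operatorname{PUCal}}

\title{Reserve Rounding Moves the Supremum Inside\\in Multiclass U-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

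\begin{document}
\maketitle

\begin{abstract}
Can a single realized sequence of forecasts have small regret for all bounded proper losses at once?  Dirichlet Follow-the-Leader is optimal for $\sup_\ell\E\Reg_\ell$, where the loss is fixed before the forecasts are drawn.  For $K\geq3$ classes, the exponent of $T$ in the stronger criterion $\E\sup_\ell\Reg_\ell$ was open.  We show that it is $1/2$ for every $K$.  A horizon-free forecaster satisfies
\[
 \E\sup_\ell\Reg_\ell\leq(CK)^{K/2}\sqrt{T\log 2T}
\]
against adaptive adversaries.  It rounds its predictions to $O_K(\log T)$ values and pays for the rounding out of a reserve built in earlier rounds.  Combining it with a perturbed Dirichlet draw gives one forecaster with $\E\sup_\ell\Reg_\ell=\widetilde O_K(\sqrt T)$ that also keeps both guarantees of Dirichlet Follow-the-Leader, with their constants.  Finally, we prove that the dependence on $K$ cannot be polynomial.  With $O(\log^3T)$ classes, an oblivious adversary forces $\E\sup_\ell\Reg_\ell=\Omega(T/\log T)$ on every forecaster.
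\end{abstract}

\section{Introduction}

Everyone who uses a public forecast sees the same realized predictions.  Each user's decision problem defines a proper loss, so the regret of the worst-served user is $\sup_\ell\Reg_\ell$.  Its expectation is the U-calibration error of \citet{kleinberg2023}, who bounded it by $O(\sqrt T)$ for binary outcomes.

With $K\geq3$ outcomes, the sharp results concern the weaker pseudo-U-calibration error $\sup_\ell\E\Reg_\ell$.  Its minimax rate is $\Theta(\sqrt{KT})$ \citep{luo2024}.  \citet{dewasurendra2026} showed that Dirichlet Follow-the-Leader attains this rate together with $O(\beta\log T)$ regret for $\beta$-smooth losses, and left the supremum inside the expectation open.  \citet{frongillo2026b} then obtained near-optimal expected regret for every proper loss, again one loss at a time.  For the actual error over all bounded proper losses, the bounds we know of pass through some form of calibration.  Their exponents of $T$ exceed $1/2$ for every $K\geq3$ and tend to $1$ as $K$ grows (Section~\ref{sec:related}).

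We determine the exponent for every $K$.  The difficulty is that a loss chosen in hindsight can exploit the noise at each distinct prediction separately.  We therefore use very few distinct predictions.  To round a forecast $p$, we add small nonnegative multiples of stored vectors $u$ until the sum points in one of a few permitted directions.  If $f$ is the homogeneous Bayes risk and $\ell_x$ is the loss vector of the prediction $x/\|x\|_1$, propriety gives
\[
 x=p+\sum_u\alpha_uu,\quad\alpha_u\geq0
 \qquad\Longrightarrow\qquad
 \ip{\ell_x}{p}\leq f(x)-\sum_u\alpha_uf(u).
\]
We then store $x$ itself, so the right side telescopes for all losses at once.  The permitted directions change only when the zonotope generated by the stored vectors grows in volume by a constant factor.  That happens $O(K\log(KT))$ times.

Our contributions are:
\begin{itemize}
\item We bound the actual U-calibration error by $O_K(\sqrt{T\log T})$, which is within $O_K(\sqrt{\log T})$ of optimal.
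\item We strengthen the main theorem of \citet{dewasurendra2026}.  One forecaster satisfies both of its bounds and also has actual error $\widetilde O_K(\sqrt T)$.
\item We separate the two criteria.  With $K=\Theta(\log^3T)$, the pseudo error can be $\widetilde O(\sqrt T)$, whereas the actual error must be $\widetilde\Omega(T)$.  This rules out every bound of the form $\mathrm{poly}(K)\,T^{1-c}$ with $c>0$.
\end{itemize}

\section{Setting and algorithm}\label{sec:setting}

Fix $K\geq2$.  In round $t$ the forecaster draws $P_t\in\DeltaK$, and the adversary picks $y_t\in\{e_1,\ldots,e_K\}$ knowing all earlier rounds but not $P_t$.  Put $c_t=\sum_{s\leq t}y_s$.  We write $|x|=\|x\|_1$.  For a nonzero $x\in\R_+^K$, \emph{predicting $x$} means predicting $x/|x|$.

Let $\mathcal L$ be the set of Borel proper losses with values in $[-1,1]$.  With $\ell_x=(\ell(x/|x|,e_j))_{j\leq K}$, propriety says $\ip{\ell_p}{p}\leq\ip{\ell_q}{p}$ for all $p,q\in\DeltaK$.  For $x\in\R^K$ and $q\in\DeltaK$, define
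\[
 f(x)=\inf_{p\in\DeltaK}\ip{\ell_p}{x},\qquad
 \phi_q(x)=\ip{\ell_q}{x}-f(x).
\]
The function $\phi_q$ is nonnegative, convex and positively homogeneous, hence subadditive.  For nonzero $x\geq0$ and all $z\in\R^K$,
\begin{equation}\label{eq:subgrad}
 \ip{\ell_q-\ell_x}{x}=\phi_q(x),\qquad
 \ip{\ell_q-\ell_x}{z}\leq\phi_q(z).
\end{equation}
In particular, $\ell_q-\ell_x$ is a subgradient of $\phi_q$ at $x$.  The realized regret and the two criteria are
\[
 \Reg_\ell=\sum_{t=1}^T\ell(P_t,y_t)-f(c_T),\qquad
 \UCal_T=\E\sup_{\ell\in\mathcal L}\Reg_\ell,\qquad
 \PUCal_T=\sup_{\ell\in\mathcal L}\E\Reg_\ell.
\]
The inner supremum is measurable, being the value of a finite linear program in the loss vectors at $P_1,\ldots,P_T$ and $c_T/T$.  As in \citet{frongillo2026a}, a differentiable loss is $\beta$-smooth if, for all $p,q,y$,
\begin{equation}\label{eq:smooth}
 \ell(q,y)-\ell(p,y)\leq\ip{\nabla_p\ell(p,y)}{q-p}+\tfrac\beta2\|q-p\|_2^2.
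\end{equation}

\paragraph{The reserve.}
Set $\kappa=1/(32K)$ and $\lambda=1-8\kappa$.  Time is divided into epochs, and epoch $k$ starts at round $\tau_k$, with $\tau_1=1$.  The \emph{reserve} is an initially empty multiset of nonnegative vectors.  At the start of each epoch it receives $e_1,\ldots,e_K$ and the deposits made in the previous epoch.  During epoch $k$, a vector $u$ received at the start of epoch $j\leq k$ has weight $\omega_u=\lambda^{k-j}$.  Define
\[
 \cZ_k=\sum_u\omega_u[-u,u],\qquad m_k=\sum_u\omega_uu.
\]
The zonotope $\cZ_k$ contains $[-1,1]^K$ and is the unit ball of a norm $\|\cdot\|_k$.  Fix a $\kappa$-net of the unit sphere of this norm, lying on the sphere, of size at most $(1+2/\kappa)^K\leq(65K)^K$.  For $p\in\DeltaK$, let $\nu(p)$ be a net point nearest to $p/\|p\|_k$.  The \emph{rounding} and the \emph{label} of $p$ are
\[
 x(p)=\nu(p)+\kappa m_k,\qquad v(p)=(k,x(p)).
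\]
These maps always refer to the epoch of the round under discussion.  We write $x_v$ for the vector in label $v$.

\begin{algorithm}[t]
\caption{Reserve Rounding}\label{alg:rr}
\begin{algorithmic}[1]
\STATE Start epoch $1$.  Every label $v$ begins with $N_v=0\in\R^K$ and $T_v=0$.
\FOR{$t=1,2,\ldots$, with $k$ the current epoch}
 \STATE Let $h_t(p)=N_{v(p)}$.
 \STATE Choose a finitely supported $\mu_t$ on $\DeltaK$ with $\E_{p\sim\mu_t}\ip{h_t(p)}{y-p}\leq t^{-2}$ for all $y\in\DeltaK$ (Lemma~\ref{lem:hedge}).
 \STATE Draw $p\sim\mu_t$, predict $x(p)$, and observe $y_t$.
 \STATE For every $p$ in the support of $\mu_t$, deposit $\mu_t(p)\|p\|_k\,x(p)$, add $\mu_t(p)(y_t-p)$ to $N_{v(p)}$, and add $\mu_t(p)$ to $T_{v(p)}$.
 \STATE End the epoch if $\sum_{s=\tau_k}^t\E_{\mu_s}\|p\|_k\geq1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The updates in Algorithm~\ref{alg:rr} use $\mu_t$ and not the sampled point.  Its state is therefore a deterministic function of the past outcomes.

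\begin{theorem}[Actual U-calibration]\label{thm:main}
The following hold for all $K\geq2$ and $T\geq1$ and every adaptive adversary.
\begin{enumerate}
\item[(a)] For an absolute constant $C$, Algorithm~\ref{alg:rr} satisfies $\UCal_T\leq(CK)^{K/2}\sqrt{T\log2T}$.
\item[(b)] Let $S_T\leq K$ be the number of classes observed and let $H_T=\sum_{t\leq T}1/t$.  The horizon-free mixture of Section~\ref{sec:smooth} satisfies, simultaneously,
\begin{align*}
 \UCal_T&\leq C_K\sqrt T\,(\log2T)^{9K^2},\\
 \PUCal_T&\leq4\,\E\sqrt{S_TT},\\
 \E\Reg_\ell&\leq\tfrac52\beta H_T\quad\text{for every $\beta$-smooth $\ell\in\mathcal L$},
\end{align*}
where $C_K$ depends only on $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[No polynomial dependence on $K$]\label{thm:lower}
Let $D=1+\lfloor\log_2T\rfloor$ and $K\geq600D^3$.  For every forecaster, even one that knows $T$, some fixed outcome sequence gives $\UCal_T\geq T/(4D)$.
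\end{theorem}

The last two bounds in Theorem~\ref{thm:main}(b) are those of \citet[Theorem~1]{dewasurendra2026}.  For $T\geq12K$, every forecaster has worst-case $\UCal_T\geq\PUCal_T=\Omega(\sqrt{KT})$ \citep{luo2024}, so the exponent $1/2$ is optimal.  Now suppose a bound $\UCal_T\leq A_KT^{1-c}$ is achievable for every $T$, with $c>0$ fixed.  Taking $D=\lfloor(K/600)^{1/3}\rfloor$ and $T=2^{D-1}$ in Theorem~\ref{thm:lower} gives $A_K\geq\exp(\Omega(K^{1/3}))$.

\section{A rounding inequality for every proper loss}\label{sec:round}

This section holds for any sequence of finitely supported distributions $\mu_t$.  Let $\bar p_t$ be the mean of $\mu_t$.  For $t$ in epoch $k$, let $\cU_t$ be the multiset of all deposits through round $t$, together with $k$ copies of each $e_j$.

\begin{lemma}[Rounding against the reserve]\label{lem:round}
Let round $t$ lie in epoch $k$.  Then $\|p\|_k\,x(p)\geq p$ coordinatewise for every $p\in\DeltaK$, and
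\begin{equation}\label{eq:balance}
 b_t:=k\one+\sum_{s\leq t}\bar p_s=\sum_{u\in\cU_t}\theta_uu
 \qquad\text{for some }\theta_u\in[\tfrac12,1].
\end{equation}
Moreover, for all $\ell\in\mathcal L$ and $q\in\DeltaK$,
\begin{equation}\label{eq:gain}
 \sum_{s\leq t}\E_{p\sim\mu_s}\ip{\ell_q-\ell_{x(p)}}{p}
 \geq\frac12\sum_{u\in\cU_t}\phi_q(u)-k\sum_{j=1}^K\phi_q(e_j).
\end{equation}
\end{lemma}

\begin{proof}
The error $\nu(p)-p/\|p\|_k$ lies in $\kappa\cZ_k$.  Adding $\kappa m_k$ makes its coefficients nonnegative, so
\begin{equation}\label{eq:withdraw}
 \|p\|_k\,x(p)=p+\|p\|_k\sum_u\alpha_u(p)\omega_uu,
 \qquad\alpha_u(p)\in[0,2\kappa].
\end{equation}
This proves the first claim.  After multiplication by $\mu_s(p)$, the left side is a deposit.  Call the resulting coefficient of $u$ on the right a \emph{withdrawal} from $u$.

Since $\|p\|_k\leq1$, the stopping rule keeps $\sum_s\E_{\mu_s}\|p\|_k$ below $2$ within an epoch.  The withdrawals from $u$ in one epoch therefore total at most $4\kappa\omega_u$.  Over all epochs they total at most $4\kappa/(1-\lambda)=1/2$.  Summing \eqref{eq:withdraw} with weights $\mu_s(p)$ gives \eqref{eq:balance}.

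Next take the inner product of \eqref{eq:withdraw} with $\ell_q-\ell_{x(p)}$.  By \eqref{eq:subgrad},
\[
 \ip{\ell_q-\ell_{x(p)}}{p}\geq
 \phi_q\bigl(\|p\|_k\,x(p)\bigr)-\|p\|_k\sum_u\alpha_u(p)\omega_u\phi_q(u).
\]
In the weighted sum, the first terms contribute $\sum_{\cU_t}\phi_q(u)-k\sum_j\phi_q(e_j)$.  The second terms remove at most $\frac12\sum_{\cU_t}\phi_q(u)$, because $\phi_q\geq0$.
\end{proof}

\begin{lemma}[Few epochs]\label{lem:epochs}
For every $k$, we have $k\leq1+3K\log(\tau_k+8K^2)$ and $\tau_{k+1}\leq2\tau_k+8K^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:withdraw},
\[
 |m_{k+1}|\leq(\lambda+4\kappa)|m_k|+(\tau_{k+1}-\tau_k)+K.
\]
As $\lambda+4\kappa=1-1/(8K)$, induction gives $|m_k|\leq\tau_k+8K^2$.  Every $z\in\cZ_k$ has $|z|\leq|m_k|$, so $\|p\|_k\geq1/|m_k|$ on $\DeltaK$.  Epoch $k$ thus lasts at most $\tau_k+8K^2$ rounds, which is the second claim.

A chord of $\cZ_k$ parallel to $u\neq0$ has length at most $2\|u\|_2/\|u\|_k$, and adding $[-u,u]$ lengthens it by $2\|u\|_2$.  Hence $\vol(\cZ_k+[-u,u])\geq(1+\|u\|_k)\vol\cZ_k$.  The volume of a zonotope $\sum_i[-u_i,u_i]$ is $2^K$ times the sum of $|\det|$ over all $K$-subsets of its generators \citep{shephard1974}.  So adding several generators increases the volume by at least the sum of their separate increases.

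Since $\|m_k\|_k\leq1$, we have $\|x(p)\|_k\geq1-\kappa$.  The deposits of a completed epoch therefore satisfy $\sum\|u\|_k\geq1-\kappa$.  Also $\cZ_{k+1}\supseteq\lambda(\cZ_k+\sum[-u,u])$, with the sum over these deposits.  Consequently
\[
 \frac{\vol\cZ_{k+1}}{\vol\cZ_k}\geq\lambda^K(2-\kappa)\geq\tfrac34(2-\kappa)\geq\exp(1/3).
\]
Comparing $\vol\cZ_1=2^K$ with $\vol\cZ_k\leq(2|m_k|)^K$ proves the first claim.
\end{proof}

\section{Worst-case analysis}\label{sec:worst}

Lemma~\ref{lem:round} scores each prediction against $p$.  Two standard tools transfer it to real outcomes and then to realized draws.

\begin{lemma}[Hedging]\label{lem:hedge}
For every bounded $h:\DeltaK\to\R^K$ and $\delta>0$, some finitely supported $\mu$ satisfies $\E_{p\sim\mu}\ip{h(p)}{y-p}\leq\delta$ for all $y\in\DeltaK$.
\end{lemma}

\begin{proof}
Let $p^1=\one/K$, and let $p^{i+1}$ be the Euclidean projection of $p^i+n^{-1/2}h(p^i)$ onto $\DeltaK$.  Then
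\[
 \|p^{i+1}-y\|_2^2\leq\|p^i-y\|_2^2-2n^{-1/2}\ip{h(p^i)}{y-p^i}+n^{-1}\sup\|h\|_2^2.
\]
Summing shows that the uniform distribution on $p^1,\ldots,p^n$ achieves $(2+\sup\|h\|_2^2)/(2\sqrt n)$.  Take $n$ large.
\end{proof}

For both of our forecasters, the conditional law $\pi_t$ of $P_t$ is a function of $y_1,\ldots,y_{t-1}$.  Define
\[
 \AReg_\ell=\sum_{t=1}^T\int\ell(p,y_t)\,\pi_t(dp)-f(c_T).
\]
This depends only on the outcome sequence, and $\E\AReg_\ell=\E\Reg_\ell$.  We will bound $\AReg_\ell$ for every sequence, which covers adaptive adversaries.

\begin{lemma}[Short lists]\label{lem:list}
Suppose the forecaster keeps a list of points of $\DeltaK$, extended before each round as a function of past outcomes, whose length is at most $M$ through round $T$.  Suppose $\pi_t$ always puts mass at most $\varepsilon_t$ outside the current list.  Then
\[
 \E\sup_{\ell\in\mathcal L}(\Reg_\ell-\AReg_\ell)\leq\sqrt{KMT}+2\sum_{t\leq T}\varepsilon_t.
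\]
\end{lemma}

\begin{proof}
Let $A_{ti}$ indicate that $P_t$ is the $i$th distinct entry of the current list, and let $\bar A_{ti}$ be its conditional mean.  Since $y_t$ is chosen without seeing $P_t$, the sum $Z_{ij}=\sum_t(A_{ti}-\bar A_{ti})y_{t,j}$ is a martingale.  Hence $\sum_{i,j}\E Z_{ij}^2\leq T$.  For every $\ell$, listed points contribute at most $\sum_{i,j}|Z_{ij}|$ to $\Reg_\ell-\AReg_\ell$.  This has mean at most $\sqrt{KMT}$ by Cauchy--Schwarz.  Unlisted points contribute at most the number of unlisted draws plus $\sum_t\varepsilon_t$.
\end{proof}

For any $t$ and $q=c_t/t$, with the residuals $N_v$ taken after round $t$, we have
\begin{equation}\label{eq:decomp}
 f(c_t)-\sum_{s\leq t}\E_{\mu_s}\ip{\ell_{x(p)}}{y_s}
 =\sum_{s\leq t}\E_{\mu_s}\ip{\ell_q-\ell_{x(p)}}{p}+\sum_v\ip{\ell_q-\ell_{x_v}}{N_v}.
\end{equation}
Let $k_T\leq T$ be the epoch of round $T$.  By Lemma~\ref{lem:epochs}, the number of labels so far is at most
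\[
 M=(65K)^K\bigl(1+3K\log(T+8K^2)\bigr).
\]
Write $\mu_t(v)$ for the mass of the points with label $v$.  In round $t$ of Algorithm~\ref{alg:rr}, the sum $\sum_v\|N_v\|_2^2$ grows by at most
\[
 2\E_{\mu_t}\ip{h_t(p)}{y_t-p}+2\sum_v\mu_t(v)^2\leq4.
\]
Thus $\sum_v|N_v|\leq2\sqrt{KMT}$ after round $T$.  Equations \eqref{eq:gain} and \eqref{eq:decomp} give, for every $\ell$,
\[
 \AReg_\ell\leq2Kk_T+4\sqrt{KMT}\leq5\sqrt{KMT}.
\]
Lemma~\ref{lem:list} now yields $\UCal_T\leq6\sqrt{KMT}$, which proves Theorem~\ref{thm:main}(a).

\section{Smooth-loss adaptation and dimension-optimal expected regret}\label{sec:smooth}

Section~\ref{sec:worst} discarded the nonnegative surplus $\frac12\sum_u\phi_q(u)$ in \eqref{eq:gain}.  We now use Algorithm~\ref{alg:rr} on a small fraction of rounds and let this surplus pay for rounding a Dirichlet forecast on the others.

\paragraph{The mixture.}
Let $0<\gamma\leq1/(32K)$ be a constant depending only on $K$, fixed at the end of the proof.  In epoch $k$, set
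\begin{gather*}
 \gamma_k=\gamma k^{-6},\qquad\eta_k=\gamma^2k^{-7},\qquad\epsilon_k=\eta_k^{K+2}k^{-K-1},\\
 \cB_k=\cZ_k+\sqrt{\tau_k}\,[-1,1]^K,\qquad\tilde m_k=m_k+\sqrt{\tau_k}\,\one.
\end{gather*}
Note that $\tilde m_k\in\cB_k$ and $\tilde m_k+\cB_k\subseteq\R_+^K$.  Let $\|\cdot\|_{\cB_k}$ be the norm with unit ball $\cB_k$.  Fix a maximal $\epsilon_k$-separated subset of $\R^K$ in this norm, and let $Q_k$ map each point to a nearest member, with a fixed rule for ties.  Let $G(c)$ have independent $\mathrm{Gamma}(c_j,1)$ coordinates, with value $0$ when $c_j=0$.  Normalizing $G(c_{t-1})$ gives the draw of Dirichlet Follow-the-Leader.

In round $t$ of epoch $k$, the mixture uses one of two branches.
\begin{itemize}
\item \emph{Reserve branch}, with probability $\gamma_k$.  Draw $p\sim\mu_t$ and predict $x(p)$.
\item \emph{Dirichlet branch}, otherwise.  Independently draw $G=G(c_{t-1})$ and $W$ uniform on $\eta_k(3\tilde m_k+\cB_k)$.  Call $G$ \emph{regular} if $\|G-c_{t-1}\|_\infty\leq4\sqrt t\log2t$.  Predict $Q_k(G+W)$ if $G$ is regular, and $G+W$ if not.
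\end{itemize}
These are valid predictions.  Indeed $G+W\geq2\eta_k\tilde m_k$, and any $x\geq2\eta_k\tilde m_k$ has $Q_k(x)\geq\eta_k\tilde m_k>0$.

Integrals associated with epoch $k$ use Lebesgue measure normalized so that $\cB_k$ has volume one.  Let $\rho_t$ be the subprobability density of $G+W$ on the regular event.  Then $\rho_t\leq\eta_k^{-K}$, so $\int\rho_t^2\leq\eta_k^{-K}$.  Let $R_k(x)=\sum_s\rho_s(x)(y_s-\bar p_s)$, summed over the completed rounds of epoch $k$.  Whichever branch is used, the mixture computes $\mu_t$ and performs all the updates of Algorithm~\ref{alg:rr}, except that now
\[
 h_t(p)=\frac{N_{v(p)}}{1+T_{v(p)}}+\frac{\eta_k^K}{\tau_k}\int\rho_tR_k.
\]

\paragraph{Conventions.}
Fix $T$, an outcome sequence and $\ell\in\mathcal L$.  Put $\Gamma=\min\{\sqrt T,\beta\}$, where $\beta=\infty$ if no smoothness is assumed.  In this section, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$.  In particular they do not depend on $\gamma$.  For $t$ in epoch $k$, Lemma~\ref{lem:epochs} gives
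\[
 k\leq\tau_k\leq t\lesssim\tau_k,\qquad\log2t\lesssim k\lesssim\log2t,
\]
and $O(k)$ labels have been created.

\begin{lemma}[Residuals]\label{lem:resid}
After a round $t$ of epoch $k$,
\[
 \sum_v\frac{|N_v|^2}{1+T_v}\lesssim k^2,\qquad
 \int\|R_k\|_2^2\lesssim k^2\tau_k\eta_k^{-K},\qquad
 |c_t-b_t|\lesssim k\sqrt{\tau_k}.
\]
\end{lemma}

\begin{proof}
Let $\Psi=\sum_v\|N_v\|_2^2/(1+T_v)+\sum_j(\eta_j^K/\tau_j)\int\|R_j\|_2^2$.  Increasing $T_v$ can only lower $\Psi$.  So, expanding the squares with the old values of $T_v$, a round $s$ of epoch $j$ raises $\Psi$ by at most
\[
 2\E_{\mu_s}\ip{h_s(p)}{y_s-p}+\sum_v\frac{2\mu_s(v)^2}{1+T_v}+\frac2{\tau_j}.
\]
The first terms sum to at most $4$.  The second sum to at most $4\log(1+t)$ per label, and the third to $O(1)$ per epoch.  Hence $\Psi\lesssim k^2$, which gives the first two bounds.  The third follows from $c_t-b_t=\sum_vN_v-k\one$, Cauchy--Schwarz, and $\sum_v(1+T_v)\lesssim\tau_k$.
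\end{proof}

The next estimate treats bounded and smooth losses together.  It holds up to the boundary of the simplex and is proved in Appendix~\ref{app:shift}.

\begin{lemma}[Small shifts]\label{lem:shift}
Let $q\in\DeltaK$, $z\in\R^K$, and $x\in\R^K_+$ with $n=|x|\geq1$.  Put $\mathcal E=\min\{\sqrt n,\beta\}\,(1+|z|^2/n)\log2n$.  Then
\[
 |\ip{\ell_q-\ell_x}{z}|\leq\tfrac14\phi_q(x)+O(\mathcal E),\qquad
 \phi_q(x+z)\leq\tfrac54\phi_q(x)+O(\mathcal E).
\]
Also, for $p\in\DeltaK$ and $s\in(0,1]$, we have $\phi_q(p)\leq\min\{2,\beta\}$ and
\begin{equation}\label{eq:step}
 \ell(p,e_j)-\ell((1-s)p+se_j,e_j)\leq2\beta s.
\end{equation}
\end{lemma}

Let $t_k$ be the last round of epoch $k$ that is at most $T$, and let $t_0=0$.  When analyzing epoch $k$ we take $q=c_{t_k}/t_k$ and write
\[
 \phi=\phi_q,\qquad I_k=\sum_{u\in\cU_{t_k}}\phi(u),\qquad L_k=I_k+k^3\Gamma.
\]
Define also
\[
 F_k=\E f(G(c_{t_k})),\qquad
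 \Lambda_k=\sum_{t\leq t_k}\E_{\mu_t}\ip{\ell_{x(p)}}{y_t},
\]
so that $F_0=\Lambda_0=0$.

\begin{lemma}[Reserve branch]\label{lem:surplus}
$\Lambda_k\leq F_k-\frac14I_k+O(k^4\Gamma)$.
\end{lemma}

\begin{proof}
Let $\hat x_v=x_v/|x_v|$.  Lemmas~\ref{lem:resid} and~\ref{lem:shift}, with $x=(1+T_v)\hat x_v$ and $z=N_v$, give
\[
 |\ip{\ell_q-\ell_{x_v}}{N_v}|\leq\tfrac14T_v\phi(\hat x_v)+O(k^3\Gamma).
\]
Here we used $\phi\leq2\Gamma$ on $\DeltaK$.  By Lemma~\ref{lem:round}, the deposit made for $p$ in round $t$ has $\ell_1$ norm at least $\mu_t(p)$.  Thus $\sum_vT_v\phi(\hat x_v)\leq I_k$.  Summing over the $O(k)$ labels and using \eqref{eq:gain} and \eqref{eq:decomp}, we get
\[
 f(c_{t_k})-\Lambda_k\geq\tfrac14I_k-O(k^4\Gamma).
\]
Finally, $f(c_{t_k})-F_k=\E\phi(G(c_{t_k}))\lesssim k\Gamma$ by Lemma~\ref{lem:shift}, since $\phi(c_{t_k})=0$ and $\E|G(c)-c|^2\leq K|c|$.
\end{proof}

If the class of $y_t$ occurred $m$ times before round $t$, let $\sigma_t=\min\{2,m^{-1/2},2\beta/t\}$, with $0^{-1/2}=\infty$.

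\begin{lemma}[Dirichlet branch]\label{lem:dir}
The expected losses of the Dirichlet branch over rounds $\tau_k,\ldots,t_k$ sum to at most
\[
 F_k-F_{k-1}+\sum_{t=\tau_k}^{t_k}\sigma_t+O(\eta_kL_k).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the surplus bounds $\phi$ near the counts.}  For $\tau_k\leq t\leq t_k$, $z\in\R^K$ and $\zeta\in\frac14\cB_k$, we claim
\begin{equation}\label{eq:flat}
 \phi(c_t+z+\zeta)\lesssim L_k+k\Gamma|z|^2/\tau_k.
\end{equation}
Write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\frac14\cZ_k$ and $|\zeta_2|\leq K\sqrt{\tau_k}$.  Split the argument of $\phi$ as
\[
 (\tfrac12b_t+\zeta_1)+(\tfrac12b_t+z'),\qquad z'=c_t-b_t+z+\zeta_2.
\]
By \eqref{eq:balance}, the first vector is a combination of $\cU_t$ with coefficients in $[0,1]$, so its $\phi$-value is at most $I_k$.  For the second vector, apply Lemma~\ref{lem:shift} with $x=b_t/2$.  Here $\phi(x)\leq I_k$, the norm $|x|=(Kk+t)/2$ is of order $\tau_k$, and $|z'|\lesssim k\sqrt{\tau_k}+|z|$ by Lemma~\ref{lem:resid}.  Subadditivity gives \eqref{eq:flat}.

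\emph{Step 2: the unrounded forecast.}  Let $y_t=e_j$ and $X=G(c_{t-1})+W$.  Let $\xi$ be an independent standard exponential variable, so $X+\xi e_j$ has the law of $G(c_t)+W$.  The map $s\mapsto f(X+se_j)$ is concave and Lipschitz, with derivative $\ip{\ell_{X+se_j}}{e_j}$ for almost every $s>0$.  Integration by parts gives
\begin{equation}\label{eq:deletion}
 \E\ip{\ell_{X+\xi e_j}}{e_j}=\E f(G(c_t)+W)-\E f(G(c_{t-1})+W).
\end{equation}
We also have $\E\ip{\ell_X-\ell_{X+\xi e_j}}{e_j}\leq\sigma_t$.  The bound $2$ is trivial.  For $m=c_{t-1,j}>0$, the likelihood ratio of $\mathrm{Gamma}(m+1,1)$ to $\mathrm{Gamma}(m,1)$ is $G_j/m$, which gives the bound $\E|G_j/m-1|\leq m^{-1/2}$.  Lastly, \eqref{eq:step} gives the bound $2\beta\,\E[\xi/(|G|+\xi)]=2\beta/t$.

The law of $W$ is fixed within the epoch, so \eqref{eq:deletion} telescopes.  At each endpoint $c\in\{c_{t_{k-1}},c_{t_k}\}$, with $G=G(c)$,
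\[
 \E f(G+W)-\E f(G)=\ip{\ell_q}{\E W}-\E[\phi(G+W)-\phi(G)].
\]
The linear term cancels between the two endpoints.  Since $\|W\|_{\cB_k}\leq4\eta_k\leq\frac18$ and $\phi$ is convex and nonnegative,
\[
 |\phi(G+W)-\phi(G)|\leq16\eta_k\sup_{G+\frac14\cB_k}\phi.
\]
By \eqref{eq:flat}, with $t=\tau_k$ or $t=t_k$ and $z=G-c_t$, this has mean $O(\eta_kL_k)$.  So the lemma holds for the unrounded forecast $G+W$.

\emph{Step 3: rounding.}  Let $\Omega$ be the convex hull of all possible values of $G+W$ with $G$ regular, over rounds $\tau_k,\ldots,t_k$.  Such a $G$ has $|G-c_t|+|G-b_t|\lesssim k\sqrt{\tau_k}$.  Over the epoch, $\sum_t\|\bar p_t\|_{\cB_k}\leq2$.  Hence $\Omega$ has $\cB_k$-diameter $O(k)$.  By \eqref{eq:flat} and convexity, $0\leq\phi\lesssim L_k$ on $\Omega+\frac18\cB_k$.  Therefore $\phi$ is $O(L_k)$-Lipschitz for $\|\cdot\|_{\cB_k}$ on $\Omega+\frac1{16}\cB_k$.

Choose an Auerbach basis $w_1,\ldots,w_K$ of this norm.  In its coordinates, $\cB_k$ contains the unit cross-polytope and lies in $[-1,1]^K$.  Put $r=2K\epsilon_k\leq\frac1{16}$ and, for $x\in\Omega$,
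\[
 \Xi(x)=\sum_{i=1}^K\bigl[\phi(x+rw_i)+\phi(x-rw_i)-2\phi(x)\bigr].
\]
The convex function $z\mapsto\phi(x+z)-\phi(x)-\ip{\ell_q-\ell_x}{z}$ takes values in $[0,\Xi(x)]$ on the cross-polytope of radius $r$.  It has subgradient $\ell_x-\ell_{Q_k(x)}$ at $Q_k(x)-x$, a point of the cross-polytope of radius $r/2$.  In the dual norm $\|\cdot\|_*$ of $\|\cdot\|_{\cB_k}$, this implies
\[
 \|\ell_{Q_k(x)}-\ell_x\|_*\lesssim\Xi(x)/r.
\]
A line parallel to $w_i$ meets $\Omega$ in an interval.  Over that interval, the integral of the $i$th second difference telescopes to endpoint terms of size $O(r^2L_k)$.  Hence $\int_\Omega\Xi\lesssim k^{K-1}r^2L_k$.  Since also $\Xi\lesssim rL_k$ pointwise,
\begin{equation}\label{eq:bv}
 \int_\Omega\|\ell_{Q_k(x)}-\ell_x\|_*^2\,dx\lesssim k^{K-1}\epsilon_kL_k^2.
\end{equation}

Rounding changes the total expected loss by $\int_\Omega\ip{\ell_{Q_k(x)}-\ell_x}{V(x)}\,dx$, where
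\[
 V=\sum_{t=\tau_k}^{t_k}\rho_ty_t=R_k+\sum_{t=\tau_k}^{t_k}\rho_t\bar p_t.
\]
We have $\|z\|_{\cB_k}\leq\|z\|_2/\sqrt{\tau_k}$.  So Lemma~\ref{lem:resid} and $\sum_t\|\bar p_t\|_{\cB_k}\leq2$ give $\int\|V\|_{\cB_k}^2\lesssim k^2\eta_k^{-K}$.  By Cauchy--Schwarz and \eqref{eq:bv}, the change is at most a constant times
\[
 L_k\bigl(k^{K+1}\epsilon_k\eta_k^{-K}\bigr)^{1/2}=\eta_kL_k.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Put $\delta_k=\gamma_k-\gamma_{k+1}$ for $k<k_T$, and $\delta_{k_T}=\gamma_{k_T}$.  Then $\frac\gamma2k^{-7}\leq\delta_k\leq\gamma k^{-6}$.  Summation by parts gives
\[
 \sum_{k\leq k_T}\bigl[(1-\gamma_k)(F_k-F_{k-1})+\gamma_k(\Lambda_k-\Lambda_{k-1})\bigr]
 =F_{k_T}+\sum_{k\leq k_T}\delta_k(\Lambda_k-F_k).
\]
Jensen's inequality gives $F_{k_T}\leq f(c_T)$.  By Lemmas~\ref{lem:surplus} and~\ref{lem:dir}, for some $C'$ depending only on $K$,
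\[
 \AReg_\ell\leq\sum_{t\leq T}\sigma_t
 +\sum_{k\leq k_T}\Bigl(C'\gamma^2-\frac\gamma8\Bigr)k^{-7}I_k
 +C'\gamma\Gamma\sum_{k\geq1}k^{-2}.
\]
Fix $\gamma=\min\{1/(32K),1/(8C')\}$.  Then, for every outcome sequence and every loss,
\begin{equation}\label{eq:final}
 \AReg_\ell\leq\sum_{t\leq T}\sigma_t+\tfrac12\min\{\sqrt T,\beta\}.
\end{equation}
We have $\sum_t\sigma_t\leq2\beta H_T$.  A class seen $n\geq1$ times contributes at most $2+\sum_{1\leq m<n}m^{-1/2}\leq3\sqrt n$, so also $\sum_t\sigma_t\leq3\sqrt{S_TT}$.  Taking expectations in \eqref{eq:final} proves the second and third bounds.

For the first bound, list the predictions of the reserve branch and all rounded predictions that a regular draw can produce.  By the diameter bound on $\Omega$ and a packing argument, epoch $k$ adds $O((k/\epsilon_k)^K)$ points.  With $\gamma$ now fixed, this is $O(k^{8K^2+16K})$.  The list thus has length $M=O((\log2T)^{8K^2+16K+1})$.

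For $|\theta|\leq\frac12$, we have $\log\E\exp(\theta(G_j-c_{t-1,j}))\leq t\theta^2$.  Taking $\theta=\pm1/(2\sqrt t)$ shows that $G$ is irregular with probability at most $K/t^2$.  Lemma~\ref{lem:list} and \eqref{eq:final} give
\[
 \UCal_T\leq4\sqrt{KT}+\sqrt{KMT}+4K.
\]
Since $4K^2+8K+\frac12\leq9K^2$, the proof is complete.\qed

\section{A nearly linear lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} with a random outcome sequence that ignores the forecasts.  After the run, we build a decision problem with one action for each round.  Action $s$ does badly from round $s$ onward, and the forecast in round $t$ always selects an action $s\leq t$.

We use the convex concentration inequality of \citet{talagrand1995} in the following form.  If $X$ is uniform on $\{\pm1\}^d$ and $\mathcal C\subseteq\R^d$ is nonempty, closed and convex, then
\begin{equation}\label{eq:tal}
 \Pr(X\in\mathcal C)\;\E\exp\bigl(\operatorname{dist}_2(X,\mathcal C)^2/16\bigr)\leq1.
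\end{equation}

\paragraph{The outcomes.}
Let $m=300D^2$ and $d=mD$, so $2d\leq K$.  Let $J:\R^K\to\R^d$ be the linear map sending $2d$ of the classes to the $2d$ signed basis vectors, and the other classes to $0$.  Then $|Jp|\leq1$ on $\DeltaK$.  Draw independent uniform $\xi_{l,i}\in\{\pm1\}^m$ for $0\leq l<D$ and $i\geq0$.  For $1\leq s,t\leq T$, define vectors in $\{\pm1\}^d$ by concatenation:
\[
 Y_t=(\xi_{l,\lfloor t/2^l\rfloor})_{l<D},\qquad
 X_s=(\xi_{l,\lceil s/2^l\rceil})_{l<D}.
\]
In round $t$, draw a fresh uniform $i\in\{1,\ldots,d\}$ and let $y_t$ be the class with $Jy_t=Y_{t,i}e_i$.  Given all the signs $\xi$, the past and the forecaster's randomness, $Jy_t$ has mean $Y_t/d$.

If $t<s$, then $\lfloor t/2^l\rfloor<\lceil s/2^l\rceil$ at every level.  So $X_s$ is uniform and independent of $P_1,\ldots,P_s$.

If $s\leq t$, take the largest $l$ for which $[s,t]$ contains a multiple of $2^l$.  Then $l<D$ and the multiple is unique, so $\lceil s/2^l\rceil=\lfloor t/2^l\rfloor$.  Each level with equal indices contributes $m$ to $\ip{X_s}{Y_t}$.  The other levels contribute a sum of at most $d$ independent signs.  The subgaussian maximal inequality gives
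\begin{equation}\label{eq:overlap}
 \E\min_{s\leq t}\ip{X_s}{Y_t}\geq m-\sqrt{2d\log2T}.
\end{equation}

\begin{lemma}[Sequential cells]\label{lem:cells}
Let $z_0=0$, $h_0=0$ and $z_1,\ldots,z_T\in\R^d$.  There are numbers $h_s\geq0$, each a Borel function of $z_1,\ldots,z_s$, such that for $1\leq s\leq T$ the polytope
\[
 \mathcal C_s=\{g\in[-1,1]^d:\ip g{z_s}-h_s\geq\ip g{z_r}-h_r\text{ for all }0\leq r<s\}
\]
contains at least a $1/(4T)$ fraction of $\{\pm1\}^d$.
\end{lemma}

\begin{proof}
Let $A$ be uniform on $\{\pm1\}^d$ and let $\psi_s(g)=\max_{0\leq r\leq s}(\ip g{z_r}-h_r)$.  Inductively, let $h_s$ be the largest number with
\[
 \Pr\bigl(\ip A{z_s}-\psi_{s-1}(A)\geq h_s\bigr)\geq1/(4T).
\]
This gives the claim on $\mathcal C_s$.  By maximality, the corresponding strict inequality has probability below $1/(4T)$, and only then can $\psi_s(A)$ exceed $\psi_{s-1}(A)$.  Hence $\psi_s(A)=\psi_0(A)=0$ with probability at least $3/4$.  On that event $\ip A{z_s}\leq h_s$.  By symmetry, $\ip A{z_s}\geq0$ with probability at least $1/2$.  The two events intersect, so $h_s\geq0$.
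\end{proof}

\paragraph{The loss.}
Apply Lemma~\ref{lem:cells} to $z_s=JP_s$, and let $g_s$ be the Euclidean projection of $-X_s$ onto $\mathcal C_s$.  Since $X_s$ is independent of $\mathcal C_s$, inequality \eqref{eq:tal} gives $\E\exp(\|g_s+X_s\|_2^2/16)\leq4T$.  Summing over $s$ and applying Jensen's inequality,
\begin{equation}\label{eq:proj}
 \E\max_{s\leq T}\|g_s+X_s\|_2\leq4\sqrt{2\log2T}.
\end{equation}
Define affine utilities $U_s(z)=h_s+\ip{g_s}{z-z_s}$ for $1\leq s\leq T$, and $U_{T+1}=0$.  Membership of $g_s$ in $\mathcal C_s$, together with $h_r\geq0$, gives
\begin{equation}\label{eq:order}
 U_s(z_r)\leq h_r\qquad(0\leq r<s\leq T+1).
\end{equation}
The case $r=0$ says $U_s(0)\leq0$.  Also $U_s(0)\geq-1$, because $h_s\geq0$ and $|z_s|\leq1$.  So $U_s(Jy)\in[-2,1]$ for every class $y$.

Let $i(p)$ be the smallest index maximizing $U_i(Jp)$, and set
\[
 \ell(p,y)=-\tfrac12U_{i(p)}(Jy).
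\]
This is the loss of an agent who best responds to $p$, so $\ell\in\mathcal L$.  The action $T+1$ ensures $f(c_T)\leq0$.

\paragraph{The regret.}
By \eqref{eq:order} and $U_t(z_t)=h_t$, the index $i(P_t)$ is the smallest maximizer among $1,\ldots,t$.  The function $U_{i(P_t)}$ is therefore determined by the signs $\xi$ and $P_1,\ldots,P_t$.  We may thus replace $Jy_t$ by its conditional mean.  Using $U_s(0)\leq0$, $\|Y_t\|_2=\sqrt d$, \eqref{eq:overlap} and \eqref{eq:proj},
\begin{align*}
 2\,\E\ell(P_t,y_t)=-\E U_{i(P_t)}(Y_t/d)
 &\geq\frac1d\,\E\min_{s\leq t}\ip{-g_s}{Y_t}\\
 &\geq\frac1D-5\sqrt{\frac{2\log2T}{d}}\geq\frac1{2D}.
\end{align*}
The last step uses $\log2T\leq\frac32D$ and $d=300D^3$.  Summing over $t$ gives $\E\sup_\ell\Reg_\ell\geq T/(4D)$.  The outcomes are independent of the forecaster's randomness, so some fixed sequence satisfies the same bound.\qed

\section{Related work and interpretation}\label{sec:related}

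\paragraph{U-calibration.}
Besides the optimal pseudo rate, \citet{luo2024} bound the actual error for Lipschitz losses and for loss classes with small uniform covering number.  The class $\mathcal L$ has no finite uniform cover at small scales.  Simultaneous adaptation began with \citet{frongillo2026a} and was made dimension-optimal by \citet{dewasurendra2026}.  \citet{frongillo2026b} come within a factor $O(K\log T)$ of the minimax expected regret of every proper loss.  Our Dirichlet branch builds directly on \citet{dewasurendra2026}.  Equation \eqref{eq:deletion} is that paper's count-deletion identity with an independent shift, and the stability terms $\sigma_t$ follow its analysis.

\paragraph{Calibration and omniprediction.}
Actual U-calibration error is at most a constant times calibration error \citep{kleinberg2023}, which gives $O_K(T^{K/(K+1)})$; see \citet{luo2024}.  The decision-calibration learner of \citet{rivkin2026} reaches average error $\varepsilon$ in $\widetilde O_K(\varepsilon^{-\max\{K-1,(K+2)/2\}})$ rounds.  This corresponds to cumulative rates $T^{3/5}$ for $K=3$ and $T^{1-1/(K-1)}$ for $K\geq4$.  They also show that, with contexts, omniprediction for all proper losses is impossible when $K\geq3$.  Theorem~\ref{thm:main} shows that without contexts the exponent does not deteriorate with $K$.

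Hierarchical random instances are known to give lower bounds for swap regret \citep{dagan2024,pengrubinstein2024,daskalakis2024} and for high-dimensional calibration \citep{peng2025,fishelson2025}.  Our outcome process belongs to this family.  Lower bounds for those criteria do not imply one for U-calibration, which is a weaker requirement.  The additional step is Lemma~\ref{lem:cells}, which turns unpredictable directions into external regret for a single proper loss.

\paragraph{Hedging and volume potentials.}
Choosing forecasts so that a quadratic potential of residuals cannot drift upward is the method of defensive forecasting \citep{vovk2005} and forecast hedging \citep{foster2021}.  Lemma~\ref{lem:hedge} is the known no-regret solution of an expected variational inequality \citep{zhang2025}; see also \citet{farina2026}.  Counting updates by volume growth parallels the rarely switching linear bandit algorithm of \citet{abbasi2011}.  What we add is the reserve, which makes rounding to a slowly changing net affordable for all proper losses at once.

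\paragraph{Why a coarse net suffices.}
A fixed grid must be fine everywhere, because a loss may have a kink anywhere.  The net here is coarse only in directions in which earlier forecasts have varied.  If a Bayes risk bends sharply in such a direction, then that variation has already earned a surplus under the same loss.  Inequality \eqref{eq:flat} makes this precise.

\section{Limitations and conclusion}

For every fixed $K$, the minimax actual U-calibration error lies between $\Omega(\sqrt T)$ and $O_K(\sqrt{T\log T})$.  We do not know whether the logarithm is needed for $K\geq3$.  Keeping the expected-regret bounds of Dirichlet Follow-the-Leader costs a larger power of $\log T$ in our analysis.  The best factor $A_K$ in a bound $A_K\sqrt{T\log2T}$ valid for all $T$ lies between $\exp(\Omega(K^{1/3}))$ and $\exp(O(K\log K))$.  Our lower bound uses horizons up to $\exp(O(K^{1/3}))$, so it does not determine the leading constant as $T\to\infty$.  The forecasters use nets of size at least exponential in $K$, and we do not treat unbounded losses.

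Moving the supremum inside the expectation thus leaves the exponent of $T$ unchanged, but it makes a superpolynomial dependence on the number of classes unavoidable.

\appendix

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

Suppose first that $\beta<\infty$.  For $p$ in the relative interior of $\DeltaK$, the map $r\mapsto\ip{\ell_r}{p}$ is minimized at $p$, so its tangent gradient vanishes there.  Averaging \eqref{eq:smooth} over $y\sim p$ gives
\begin{equation}\label{eq:quad}
 \phi_q(p)\leq\tfrac\beta2\|p-q\|_2^2\leq\beta.
\end{equation}
Continuity of $\phi_q$ extends this to every $p\in\DeltaK$.  The bound $\phi_q(p)\leq2$ holds for every loss in $\mathcal L$.

Let $p,r\in\DeltaK$, $s\in(0,1]$ and $p'=(1-s)p+se_j$.  By \eqref{eq:quad},
\[
 (1-s)\phi_r(p)+s\ip{\ell_r-\ell_p}{e_j}
 =\ip{\ell_r-\ell_p}{p'}\geq-\phi_p(p')\geq-\beta s^2.
\]
Therefore
\begin{equation}\label{eq:oneside}
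 \ip{\ell_p-\ell_r}{e_j}\leq\phi_r(p)/s+\beta s.
\end{equation}
Taking $r=p'$ and using $\phi_{p'}(p)\leq\beta s^2$ proves \eqref{eq:step}.

Taking $r=q$ in \eqref{eq:oneside} bounds the coordinates of $\ell_p-\ell_q$ from above.  For the opposite sign, put $r_i=p+2^{-i}(q-p)$ and $i_*=\lceil\log_2(1/s)\rceil$.  Propriety at $r_{i+1}=(p+r_i)/2$ says $\ip{\ell_{r_{i+1}}-\ell_{r_i}}{p+r_i}\leq0$, that is,
\[
 \phi_{r_{i+1}}(r_i)\leq\phi_{r_i}(p)-\phi_{r_{i+1}}(p).
\]
These terms sum to at most $\phi_q(p)$.  Also $\phi_p(r_{i_*})\leq\beta s^2$ by \eqref{eq:quad}.  Apply \eqref{eq:oneside} to each consecutive pair in the chain $q=r_0,r_1,\ldots,r_{i_*},p$, and add.  Together the two signs give
\begin{equation}\label{eq:twoside}
 \|\ell_q-\ell_p\|_\infty\leq\phi_q(p)/s+\beta s\bigl(3+\log_2(1/s)\bigr).
\end{equation}

Now let $R=\max\{1,|z|/\sqrt n\}$ and $s=4R/\sqrt n$.  If $s\leq1$, then \eqref{eq:twoside} with $p=x/n$ gives
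\[
 |\ip{\ell_q-\ell_x}{z}|\leq\tfrac14\phi_q(x)+4\beta R^2(3+\log_2n).
\]
If $s>1$, note that $\ip{\ell_q-\ell_p}{e_j}\leq\phi_q(e_j)\leq\beta$ for all $p,q$.  Hence $|\ip{\ell_q-\ell_x}{z}|\leq\beta|z|\leq4\beta R^2$.  For every loss, smooth or not, we also have $|\ip{\ell_q-\ell_x}{z}|\leq2R\sqrt n$.  These bounds prove the first inequality of the lemma.

For the second inequality, take any $r\in\DeltaK$ and write
\[
 \ip{\ell_q-\ell_r}{x+z}
 =\phi_q(x)-\phi_r(x)+\ip{\ell_q-\ell_x}{z}-\ip{\ell_r-\ell_x}{z}.
\]
Applying the first inequality to both $q$ and $r$ bounds this by $\frac54\phi_q(x)-\frac34\phi_r(x)+O(\mathcal E)$.  Since $\phi_r\geq0$, taking the supremum over $r$ completes the proof.\qed

\end{document}
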